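# Zeros of the blur and the limits of dimension-independent MALA-within-Gibbs for total variation deblurring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the MALA-within-Gibbs sampler of Flock, Liu, Dong and Tong for deblurring with a smoothed total variation prior, when the data carry the Gaussian noise assumed by the model. The true image has $d$ pixels with values in $[0,1]$, and the boundary conditions are periodic. The finitely supported point spread function, the noise level, the prior parameters, the block size and a sufficiently small step size are fixed as $d\to\infty$. We prove that the relaxation time stays bounded if and only if the transfer function of the blur has no zero. If it has a zero, the relaxation time is at least $c\sqrt{\log d}$ with probability tending to one. For every point spread function, it is at most $C\log^2 d$ with probability tending to one. The exponent $2$ cannot be lowered: for an even number $k$ of passes of the $4\times4$ box filter, we prove the lower bound $c(\log d)^{2-8/(k+1)}$.

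## 1. Introduction

A blur attenuates the fine details of an image, and many common blurs erase certain frequencies altogether. In Bayesian deblurring, the prior has to supply these frequencies. A popular prior is built from the total variation (TV) of Rudin, Osher and Fatemi [22]. The resulting posterior is explored by Markov chain Monte Carlo, and one would like the number of passes over the image not to grow with the number $d$ of pixels.

Building on [23], Flock, Liu, Dong and Tong [10] obtained such a guarantee for a blocked Gibbs sampler with Metropolis-adjusted Langevin updates, called MALA-within-Gibbs (MLwG). They assume that $A^{\rm T}A$ is diagonally block dominant, where $A$ is the blurring matrix, and that the prior is weak relative to the likelihood. The first assumption implies $A^{\rm T}A\succeq cI$. It therefore excludes every blur that erases a frequency, including box blur, uniform motion blur and the truncated Gaussian in their own experiments. Those experiments nevertheless suggest dimension independence, so it is natural to ask whether the assumptions can be dropped.

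The later results that we know of leave this question open. Cui, Liu and Tong [9] obtain locality without diagonal dominance, and Ascolani, Lavenant and Zanella [1] give sharp rates for Gibbs samplers, but the dimension-independent bounds in both require strong log-concavity. The bounds in [12, 18, 19] take an isoperimetric or Poincaré constant as input. The recent proof of the Kannan–Lovász–Simonovits conjecture, see [3], reduces this constant to the norm of the covariance matrix, which still has to be estimated. Cattiaux and Guillin [7] estimate Poincaré constants of sparse regression posteriors under structural assumptions on the design.

In this paper, we determine how far the guarantee extends when the data come from the observation model of [10]. It extends to every blur that erases no frequency, and to no other. The obstruction comes from the noise. In a large image, some patch of noise imitates a blurred pattern of high contrast. On that patch TV is nearly linear, so it confines the erased frequencies only weakly. The slowdown is at most of order $\log^2d$, and iterated box filters come arbitrarily close to this exponent.

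Slow relaxation caused by rare regions is familiar from the Griffiths phase of disordered magnets [8, 13]. A related effect occurs for products of exponential laws observed in Gaussian noise [17]. Our proofs borrow the second moment method of signal detection [15], source conditions from regularization theory [6], the Caccioppoli iteration for almost minimizers [11], and E. Milman's characterization of the Poincaré constant [20].

**Contributions.** The following results hold in the setting of Section 2: periodic boundary conditions, fixed parameters, a bounded true image and Gaussian noise. The bounds hold with probability tending to one.

- If the transfer function has a zero, MLwG needs at least $c\sqrt{\log d}$ cycles to relax. Otherwise, it needs a bounded number.
- For every point spread function (PSF), $C\log^2d$ cycles suffice, without any relation between the likelihood and prior parameters.
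- No exponent smaller than $2$ is valid for all PSFs.

**Notation.** Pixels $\alpha,\beta$ belong to $\mathbb T=(\mathbb Z/n\mathbb Z)^2$, and $d=n^2$. We write $|\alpha-\beta|$ for the $\ell^\infty$ distance and $S^{+s}$ for the set of pixels within distance $s$ of $S$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_\pi$ is the norm of $L^2(\pi)$. Positive constants $c,C$ may change from line to line. They depend only on the fixed parameters $w,\lambda,\delta,\varepsilon,m,\tau$ introduced below.

**Outline.** Section 2 describes the model and the sampler. Section 3 gives the general lower bound, Section 4 the upper bound, and Section 5 the examples that match its exponent. Section 6 concludes, and Appendix A contains the proofs.

## 2. Preliminaries

### 2.1. Problem setting

A PSF of radius $r\ge1$ is a function $w:\mathbb Z^2\to[0,\infty)$ that has sum one and vanishes for $|\beta|>r$. Its blurring matrix and transfer function are
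$$(Ax)_\alpha=\sum_\beta w_\beta x_{\alpha-\beta},\qquad \hat w(\omega)=\sum_\beta w_\beta e^{-i\omega\cdot\beta},\quad \omega\in\mathbb R^2 .$$
We call $w$ *singular* if $\hat w$ has a zero. The *order* of a zero is the degree of the first nonzero homogeneous term of the Taylor series there.

The data are
$$y=Ax^\dagger+\eta,\qquad \eta\sim\mathcal N(0,\lambda^{-1}I), \tag{2.1}$$
where the true image $x^\dagger\in[0,1]^d$ is deterministic. All our estimates are uniform in $x^\dagger$.

Let $D_\alpha x=(x_{\alpha+e_1}-x_\alpha,\;x_{\alpha+e_2}-x_\alpha)$ and ${\rm TV}(x)=\sum_\alpha\|D_\alpha x\|$. For $\lambda,\delta,\varepsilon>0$, the smoothed posterior of [10] is $\pi\propto e^{-V}$, where
$$V(x)=\frac\lambda2\|Ax-y\|^2+\delta\sum_\alpha\psi(D_\alpha x),\qquad \psi(z)=\sqrt{\|z\|^2+\varepsilon}. \tag{2.2}$$
We use periodic boundary conditions, whereas [10] uses zero boundary conditions.

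Writing $u_\alpha-u_{\alpha-\beta}$ as a sum along a lattice path gives
$$|u_\alpha|\le|(Au)_\alpha|+\sqrt2\sum_{|\beta-\alpha|\le r}\|D_\beta u\|,\qquad u\in\mathbb R^d. \tag{2.3}$$
In particular, $e^{-V}$ is integrable and $0\prec\nabla^2V\preceq CI$.

Let $\Sigma$ be the covariance matrix of $\pi$. Let $C_{\rm P}=C_{\rm P}(\pi)$ be the least constant with ${\rm Var}_\pi f\le C_{\rm P}\,\mathbb E_\pi\|\nabla f\|^2$ for all $f$. Linear functions show that $\|\Sigma\|\le C_{\rm P}$.

We use four known facts about a smooth probability density $\mu\propto e^{-U}$ with $\nabla^2U\succ0$, in any dimension. Put $\mathcal L=\Delta-\nabla U\cdot\nabla$.

- **(F1)** ${\rm Var}_\mu f\le\mathbb E_\mu[\nabla f^{\rm T}(\nabla^2U)^{-1}\nabla f]$; see [5].
- **(F2)** The space $C_c^\infty$ is a core for $\mathcal L$, and $e^{t\mathcal L}$ does not increase Lipschitz constants. For $g\in C_c^\infty$,
$$C_{\rm P}(\mu)^{-1}\,\mathbb E_\mu\|\nabla g\|^2\le\mathbb E_\mu(\mathcal Lg)^2=\mathbb E_\mu\big[\|\nabla^2g\|_{\rm F}^2+\nabla g^{\rm T}\nabla^2U\,\nabla g\big];$$
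see [2].
- **(F3)** $C_{\rm P}(\mu)$ is at most a universal constant times $\mathbb E_\mu\|x\|^2$; see [4, 16].
- **(F4)** There is a $1$-Lipschitz $f$ with ${\rm Var}_\mu f\ge c_0C_{\rm P}(\mu)$, where $c_0>0$ is universal; see [20].

### 2.2. MALA-within-Gibbs (MLwG)

Fix a block side $m>2r$ and a step size $0<\tau\le1/\lambda$. Let $n$ be a multiple of $2m$, and partition $\mathbb T$ into $m\times m$ blocks. An update of block $i$ proposes
$$x_i'=x_i-\tau\nabla_iV(x)+\sqrt{2\tau}\,\xi,\qquad\xi\sim\mathcal N(0,I),$$
and applies the Metropolis–Hastings rule for the conditional law of that block.

As in the parallel scheme of [10], the blocks are divided into four classes $\mathcal U_1,\dots,\mathcal U_4$ according to the parities of their two indices. Blocks of one class are conditionally independent given the other pixels. Let $P_l$ update every block of $\mathcal U_l$ once. One cycle has the kernel $P=P_1P_2P_3P_4$, and its *relaxation time* is
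$$T_{\rm rel}=\min\big\{t\in\mathbb N:\ \|P^tf\|_\pi\le\tfrac12\|f\|_\pi\text{ whenever }\mathbb E_\pi f=0\big\}.$$

The next proposition turns questions about the sampler into questions about the posterior. Its upper bound uses a duality argument of the kind applied to coordinate hit-and-run in [18].

**Proposition 2.1.** *For all $n$ and $y$,*
$$c\,C_{\rm P}\le T_{\rm rel}\le C\,C_{\rm P}.$$
*Moreover, for each unit vector $\theta$, the stationary autocorrelation of $\theta\cdot x$ is at least $1/2$ at all lags $t\le c\,\theta^{\rm T}\Sigma\theta$.*

*Proof.* See Appendix A.1. ∎

## 3. A zero of the transfer function rules out dimension independence

The prior exerts a bounded force on each pixel. Hence, if the data move far in some direction, the blurred posterior mean has to follow them. Near a zero of $\hat w$, it can follow only if the posterior mean itself moves much further. Since the derivative of a posterior mean is a posterior covariance, this forces a large variance.

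**Theorem 3.1.** *Suppose that $\hat w$ has a zero of order $k\ge1$. Under (2.1), with probability tending to one,*
$$\|\Sigma\|\ge c(\log d)^{k/(k+1)}\qquad\text{and}\qquad T_{\rm rel}\ge c(\log d)^{k/(k+1)}.$$
*If $\hat w$ vanishes on a line parallel to a coordinate axis, both bounds also hold with the exponent $2/3$.*

*Proof.* See Appendix A.2. ∎

**Corollary 3.2.** *If $w$ is not singular, then $T_{\rm rel}\le C$ for all $n$ and $y$. If $w$ is singular, then under (2.1), $T_{\rm rel}\ge c\sqrt{\log d}$ with probability tending to one.*

*Proof.* In the first case, $\nabla^2V\succeq\lambda\min|\hat w|^2\,I$, so (F1) and Proposition 2.1 apply. The second case follows from Theorem 3.1. ∎

*Remark 3.3.* The exponent $2/3$ applies to box blur and to uniform horizontal motion blur. It also applies to the Gaussian of radius $8$ and standard deviation $8$ used in [10], sampled on a square window. That PSF is separable, and $\sum_{|j|\le8}e^{-j^2/128}\cos(j\omega_1)$ is positive at $0$ and negative at $\pi/6$.

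## 4. An upper bound for every point spread function

The loss in Theorem 3.1 is never worse than polylogarithmic.

**Theorem 4.1.** *For every PSF and all large $n$, under (2.1) and with probability at least $1-C/d$,*
$$C_{\rm P}\le C\log^2d\qquad\text{and}\qquad T_{\rm rel}\le C\log^2d.$$

*Proof.* See Appendix A.3. ∎

The proof cuts the image into pieces of diameter $O(\log d)$, along blocks on which a posterior sample has bounded gradient. To find such blocks, we need a local bound on the sample.

A *chain* is a finite sequence $\Gamma=(\alpha_0,\dots,\alpha_j)$ of pixels, with repetitions allowed. We also write $\Gamma$ for the set that it visits, and we define
$$\operatorname{cost}\Gamma=1+\sum_{i=1}^j\log\big(3+|\alpha_i-\alpha_{i-1}|\big).$$
The next lemma allows an exceptional set $Q$, which is needed in Section 5. Put $C_0=\delta(\sqrt\varepsilon+3)$.

**Lemma 4.2.** *Let $\alpha_0\in Q\subseteq\mathbb T$. Let $W_\alpha:\mathbb R^2\to[0,\infty)$ be deterministic convex functions with*
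$$W_\alpha(0)\le C_0\ \text{ for all }\alpha,\qquad\big|W_\alpha(z)-\delta\|z\|\big|\le C_0\ \text{ for all $z$ and }\alpha\notin Q. \tag{4.1}$$
*Given $\eta\sim\mathcal N(0,\lambda^{-1}I)$, suppose that $u$ has density proportional to $e^{-J}$, where*
$$J(u)=\sum_\alpha\Big[\frac\lambda2\big((Au)_\alpha-\eta_\alpha\big)^2+W_\alpha(D_\alpha u)\Big]. \tag{4.2}$$
*Put $h_\alpha=(Au)_\alpha^2+W_\alpha(D_\alpha u)$ and $H(S)=\sum_{\alpha\in S}h_\alpha$. For large $n$ and every $t\ge0$, with joint probability at least $1-e^{-t}$,*
$$H(\Gamma^{+4r})\le C(\operatorname{cost}\Gamma+t)$$
*for all chains that start at $\alpha_0$ and visit every pixel of $Q$. Neither $C$ nor the threshold on $n$ depends on $Q$ or on the $W_\alpha$.*

*Proof.* See Appendix A.5. ∎

*Remark 4.3.* Our bounds also exclude the coupling form of the convergence result in [10, Section 4]. Suppose that two chains with arbitrary deterministic starting points can be coupled so that
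$$\sum_i\big(\mathbb E\|x_i^t-z_i^t\|\big)^2\le\varrho^{2t}\|x^0-z^0\|^2 .$$
Let $f=\theta\cdot x$, where $\theta$ is a top unit eigenvector of $\Sigma$. Then $P^tf$ is $\varrho^t$-Lipschitz. At $t=\lfloor c\|\Sigma\|\rfloor$, Proposition 2.1 gives $\|\Sigma\|/4\le{\rm Var}_\pi(P^tf)\le\varrho^{2t}C_{\rm P}$. For a singular PSF, Theorems 3.1 and 4.1 therefore force $1-\varrho\le C\log\log d/\sqrt{\log d}$ with probability tending to one.

## 5. Optimality of the exponent two

The exponents in Theorem 3.1 are smaller than one. To approach two, we use the fact that TV is a multiple of the $\ell^1$ norm on images made of isolated spikes. We construct two such images that are far apart, although both nearly minimize $V$ for the same data. The data needed for this are weak enough to occur somewhere in the noise.

For even $k$, let $w^{(k)}$ be the centered $k$-fold convolution of the uniform distribution on a $4\times4$ square. It is symmetric and has radius $3k/2$. Repeated box filtering of this kind is a standard approximation of Gaussian blur.

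**Theorem 5.1.** *Let $k\ge2$ be even and $w=w^{(k)}$. Under (2.1), with probability tending to one,*
$$\|\Sigma\|\ge c(\log d)^{2-8/(k+1)}\qquad\text{and}\qquad T_{\rm rel}\ge c(\log d)^{2-8/(k+1)}.$$
*Hence Theorem 4.1 is false with any exponent smaller than $2$.*

*Proof.* See Appendix A.4. ∎

In particular, for $k\ge8$ a linear statistic of the stationary chain stays correlated for more than any constant multiple of $\log d$ cycles.

## 6. Conclusions

In the setting of Section 2, dimension-independent convergence of MLwG is equivalent to the absence of zeros of the transfer function. For singular PSFs, the relaxation time lies between $c\sqrt{\log d}$ and $C\log^2d$ with probability tending to one, and the upper exponent is optimal over PSFs.

We have not determined the exact exponent for an individual singular PSF, and we do not know whether the exponent $1/2$ is attained. The results are asymptotic, and their constants depend on the fixed parameters, including $\varepsilon$. They do not conflict with the experiments in [10], over which $\log d$ changes by less than 30%.

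## Appendix A. Proofs

Three auxiliary results, Lemmas A.1–A.3, are stated and proved in Appendix A.6.

### A.1. Proof of Proposition 2.1

Let $E_l$ be conditional expectation given the pixels outside $\mathcal U_l$, and put $\Pi_l=I-E_l$. Given those pixels, $P_l$ is a tensor product of block kernels. By Lemma A.1, it has norm at most $\rho<1$ on mean-zero functions. Hence, for $g\in L^2(\pi)$,
$$\|g\|_\pi^2-\|P_lg\|_\pi^2\ge(1-\rho^2)\|\Pi_lg\|_\pi^2,\qquad\|g-P_lg\|_\pi\le2\|\Pi_lg\|_\pi. \tag{A.1}$$
Let $\mathbb E_\pi f=0$. Apply the $4t$ factors of $P^t$ one at a time, writing $g_0=f$ and $g_j=P_{l_j}g_{j-1}$.

*Lower bound.* By Lemma A.1, the conditional law of each class is $\kappa$-strongly log-concave. So (F1) gives $\|\Pi_lf\|_\pi^2\le\kappa^{-1}\mathbb E_\pi\|\nabla f\|^2$. By (A.1), $\sum_j\|g_{j-1}-g_j\|_\pi^2\le C\|f\|_\pi^2$. Since $E_{l_j}(g_{j-1}-g_j)=0$, Cauchy–Schwarz yields
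$$\langle f,f-P^tf\rangle_\pi=\sum_{j=1}^{4t}\langle\Pi_{l_j}f,\,g_{j-1}-g_j\rangle_\pi\le C\big(t\,\mathbb E_\pi\|\nabla f\|^2\big)^{1/2}\|f\|_\pi .$$
Taking $t=T_{\rm rel}$ gives $C_{\rm P}\le CT_{\rm rel}$. Taking $f$ linear gives the statement about autocorrelations.

*Upper bound.* Write $\mathcal L=\sum_l\mathcal L_l$, where $\mathcal L_l$ contains the derivatives in the pixels of $\mathcal U_l$. For $g\in C_c^\infty$, we have $E_l\mathcal L_lg=0$. Apply (F2), first to the conditional laws and then to $\pi$, to get
$$\sum_l\|\mathcal L_lg\|_\pi^2\le\mathbb E_\pi\|\nabla^2g\|_{\rm F}^2+C\,\mathbb E_\pi\|\nabla g\|^2\le(1+CC_{\rm P})\|\mathcal Lg\|_\pi^2 .$$
Now $\langle f,\mathcal Lg\rangle_\pi=\sum_l\langle\Pi_lf,\mathcal L_lg\rangle_\pi$, and the functions $\mathcal Lg$ are dense among mean-zero functions. Therefore
$$\|f\|_\pi^2\le(1+CC_{\rm P})\sum_l\|\Pi_lf\|_\pi^2 .$$
For $j\le4$, we have $\|\Pi_{l_j}f\|_\pi\le\|\Pi_{l_j}g_{j-1}\|_\pi+\|f-g_{j-1}\|_\pi$. So (A.1) bounds the last sum by $C(\|f\|_\pi^2-\|Pf\|_\pi^2)$, and $T_{\rm rel}\le C(1+C_{\rm P})$.

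Finally, integration by parts and Cauchy–Schwarz give $1\le{\rm Var}_\pi(x_\alpha)\,\mathbb E_\pi\partial_\alpha^2V$, so $C_{\rm P}\ge c$. ∎

### A.2. Proof of Theorem 3.1

*Step 1: a wave packet.* Let $\omega^*$ be the zero, and let $p_k$ be the leading homogeneous Taylor term of $\hat w$ there. Fix a nonzero $\chi\in C_c^\infty(\mathbb R^2)$, and set $\tilde v_\alpha=\chi(\alpha/L)e^{i\omega^*\cdot\alpha}$ for large $L$. Taylor expansion of $\chi$ gives
$$(A\tilde v)_\alpha=L^{-k}e^{i\omega^*\cdot\alpha}\big(p_k(-i\nabla)\chi\big)(\alpha/L)+O(L^{-k-1}).$$
The function $p_k(-i\nabla)\chi$ is not identically zero, as its Fourier transform shows. Likewise, $A^{\rm T}A\tilde v=O(L^{-2k})$ pointwise, because $|\hat w|^2$ vanishes to order $2k$. These vectors are supported on $O(L^2)$ pixels. So either the real or the imaginary part $v$ of $\tilde v$ satisfies
$$\|Av\|\ge cL^{1-k},\qquad\|A^{\rm T}Av\|\le CL^{1-2k},\qquad{\rm TV}(v)\le CL^2 .$$
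Define
$$\sigma^2=\frac{\|Av\|^2}{2\lambda\|A^{\rm T}Av\|^2},\qquad\Lambda=\frac{\delta\,{\rm TV}(v)}{\lambda\|Av\|},\qquad s_0=\sqrt{\frac{\log d}{2\lambda}} .$$
Then $\sigma^2\ge cL^{2k}$ and $\Lambda\le CL^{k+1}$. Take $L$ to be a small constant multiple of $(\log d)^{1/(2k+2)}$. This ensures $2\Lambda\le s_0/e$ and $\sigma^2\ge c(\log d)^{k/(k+1)}$.

If $\hat w(\omega_1^*,\cdot)\equiv0$, use instead $\tilde v_{(a,0)}=\chi(a/L)e^{i\omega_1^*a}$, supported on one row, with $\chi\in C_c^\infty(\mathbb R)$. The transform of every row of $w$ vanishes at $\omega_1^*$. Let $k\ge1$ now denote the least order of these zeros. The same expansion gives
$$\|Av\|\ge cL^{1/2-k},\qquad \|A^{\rm T}Av\|\le CL^{1/2-2k},\qquad {\rm TV}(v)\le CL.$$
We can then arrange $2\Lambda\le s_0/e$ and $\sigma^2\ge c(\log d)^{2k/(2k+1)}\ge c(\log d)^{2/3}$. The other axis is treated in the same way.

Let $G$ be the set of data vectors for which $\|\Sigma\|\le\sigma^2$. By Proposition 2.1, it remains to show that $\mathbb P(y\in G)\to0$.

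*Step 2: $G$ has small sections.* Take translates $v_1,\dots,v_\nu$ of $v$ whose supports have disjoint $2r$-neighborhoods. The vectors $b_i=Av_i/\|Av\|$ are orthonormal, and the vectors $A^{\rm T}b_i$ are orthogonal.

Fix any $y$. For $s\in\mathbb R^\nu$, let $\mathbb E_s$ denote posterior expectation for the data $y(s)=y+\sum_is_ib_i$, and put
$$F_i(s)=b_i\cdot\big(y(s)-A\,\mathbb E_sx\big).$$
Integration by parts gives $\mathbb E_s[v_i\cdot\nabla V]=0$. Since $\|\nabla\psi\|\le1$, this implies $|F_i(s)|\le\Lambda$ for all $s$.

Differentiation under the integral gives
$$\nabla F(s)=I-\lambda\big[{\rm Cov}_s(b_i\cdot Ax,\;b_j\cdot Ax)\big]_{i,j}.$$
By (F1) and $\nabla^2V\succeq\lambda A^{\rm T}A$, this matrix is positive semidefinite everywhere. If $y(s)\in G$, the definition of $\sigma^2$ gives $\nabla F(s)\succeq I/2$. For such an $s$ and any $s'\ne s$, integration along the segment gives $(F(s')-F(s))\cdot(s'-s)>0$.

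Thus $F$ maps $\{s:y(s)\in G\}$ injectively into $[-\Lambda,\Lambda]^\nu$, with Jacobian at least $2^{-\nu}$. Consequently,
$$\operatorname{vol}\{s:y(s)\in G\}\le(4\Lambda)^\nu. \tag{A.2}$$

*Step 3: hiding the packets in the noise.* Let $\nu=\lceil\log d\rceil$. For large $d$, the torus contains $\nu$ groups of $\lceil d^{3/4}\rceil$ translates of $v$, all separated as above. Independently of the noise and of each other, choose $v_i$ uniformly from group $i$ and $s$ uniformly from $[-s_0,s_0]^\nu$.

By (A.2), $\mathbb P(y(s)\in G)\le(2\Lambda/s_0)^\nu\le1/d$. By Lemma A.2, applied conditionally on $s$ and the earlier choices, adding each term $s_ib_i$ changes the probability of $G$ by at most $d^{-1/8}$. Hence
$$\mathbb P(y\in G)\le d^{-1}+\nu d^{-1/8}\to0. \qquad ∎$$

### A.3. Proof of Theorem 4.1

Here $\mathbb P$ and $\mathbb E$ refer to the joint law of the noise and a posterior sample $x$.

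*Step 1: bounds on the sample.* Apply Lemma 4.2 with $u=x-x^\dagger$, $W_\alpha(z)=\delta\psi(z+D_\alpha x^\dagger)$ and $Q=\{\alpha_0\}$. In this case, both inequalities in (4.1) hold at every pixel. By (2.3), with probability at least $1-e^{-t}$,
$$\sum_{\alpha\in\Gamma}\big(|x_\alpha|+\|D_\alpha x\|\big)\le C(\operatorname{cost}\Gamma+t)\quad\text{for all chains starting at }\alpha_0. \tag{A.3}$$
We draw two consequences. Put $\ell=\lceil\log d\rceil$.

First, call a block *bad* if it contains a pixel with $\|D_\alpha x\|>K$, and *good* otherwise. Blocks are neighbors if they touch, possibly at a corner. A path of $j=\lceil\ell/2\rceil$ distinct bad blocks yields a chain of cost at most $1+j\log(3+2m)$ on which the left side of (A.3) exceeds $Kj$. Take $t=2\log d$ and a union bound over $\alpha_0$. For a large constant $K$, such a path exists with probability at most $1/d$.

Second, let $\mathcal S$ be a square of $3\ell\times3\ell$ blocks. It has $\nu\le C\log^2d$ pixels. Order them along a nearest-neighbor path starting at a corner $\alpha_0$. By concavity of the logarithm, the chain through any $j$ of these pixels, taken in this order, costs at most $1+j\log(3+\nu/j)$. So (A.3) bounds the $j$th largest value of $|x_\alpha|$ in $\mathcal S$ by $C(\log(3+\nu/j)+t/j)$. Summing the squares gives
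$$\mathbb P\big(\|x_{\mathcal S}\|^2>C(\nu+t^2)\big)\le e^{-t}.$$
Integrating over $t\ge3\log d$, we find a constant $C_1$ such that, for large $d$,
$$\mathbb E\big(\|x_{\mathcal S}\|^2-C_1\log^2d\big)_+\le d^{-2}. \tag{A.4}$$

*Step 2: cutting along good blocks.* For $a\in\mathbb R^d$, write $a^{\rm T}\nabla^2V(x)a=\sum_\alpha\mathcal H_\alpha(a)$, where
$$\mathcal H_\alpha(a)=\lambda(Aa)_\alpha^2+\delta\,(D_\alpha a)^{\rm T}\nabla^2\psi(D_\alpha x)\,D_\alpha a\le C\sum_{|\beta-\alpha|\le r}a_\beta^2 .$$
For a block $B$, let $\bar B=B\cup(B+e_1)\cup(B+e_2)$. Whether $B$ is good depends only on $x_{\bar B}$. If $B$ is good, then
$$\sum_{\beta\in\bar B}a_\beta^2\le C\sum_{\alpha\in B}\mathcal H_\alpha(a). \tag{A.5}$$
Indeed, $\nabla^2\psi(D_\alpha x)\succeq\varepsilon(K^2+\varepsilon)^{-3/2}I$ for $\alpha\in B$. Since $m>2r$, (2.3) controls $a$ at a central pixel of $B$. The differences $D_\alpha a$ with $\alpha\in B$ connect that pixel to all of $\bar B$.

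Fix a square $\mathcal S$ as in Step 1, and let $\mathcal S'$ be $\mathcal S$ with one more ring of blocks. Explore the image as follows. Start with all blocks outside $\mathcal S$, and whenever an explored block is bad, explore its eight neighbors. Let $S\subseteq\mathcal S$ be the set of pixels that lie in no $\bar B$ with $B$ explored.

The exploration reads only pixels outside $S$. Let $\mathcal F$ be generated by the family of explored blocks and by $x_{S^c}$. Then, given $\mathcal F$, the law of $x_S$ under $\pi$ is the ordinary conditional law $\pi(\cdot\mid x_{S^c})$.

If an explored block $B$ is bad, then $\bar B$ is at distance at least $m>2r$ from $S$. Hence every pixel of $S^{+2r}\setminus S$ lies in $\bar B$ for a good block $B\subseteq\mathcal S'$. The term $\mathcal H_\alpha(\mathbf 1_Sa)$ vanishes unless $\alpha\in S^{+r}$, and it is at most $2\mathcal H_\alpha(a)+2\mathcal H_\alpha(\mathbf 1_{S^c}a)$. Therefore (A.5) gives
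$$(\mathbf 1_Sa)^{\rm T}\nabla^2V(x)(\mathbf 1_Sa)\le C\sum_{\alpha\in\mathcal S'}\mathcal H_\alpha(a). \tag{A.6}$$

*Step 3: summing over squares.* Let $\mathcal S^\circ$ consist of the central $\ell\times\ell$ blocks of $\mathcal S$. Let $\Omega_{\mathcal S}\in\mathcal F$ be the event that
$$\mathcal S^\circ\subseteq S\qquad\text{and}\qquad\mathbb E_\pi\big[\|x_S\|^2\mid\mathcal F\big]\le C_1\log^2d+1 .$$
On this event, (F3) bounds the Poincaré constant of the conditional law of $x_S$ by $C\log^2d$. Apply (F2) to that law and use (A.6) with $a=\nabla g$. For $g\in C_c^\infty$, this gives
$$\mathbb E_\pi\Big[\mathbf 1_{\Omega_{\mathcal S}}\sum_{\alpha\in\mathcal S^\circ}(\partial_\alpha g)^2\Big]\le C\log^2d\;\mathbb E_\pi\sum_{\alpha\in\mathcal S'}\big[\|\nabla\partial_\alpha g\|^2+\mathcal H_\alpha(\nabla g)\big].$$

Choose at most $d$ squares so that the sets $\mathcal S^\circ$ cover $\mathbb T$ and the sets $\mathcal S'$ have bounded overlap. Let $\Omega$ be the intersection of their events. Summing and using the identity in (F2), we get
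$$\mathbb E_\pi\big[\mathbf 1_\Omega\|\nabla g\|^2\big]\le\Theta\|\mathcal Lg\|_\pi^2,\qquad\Theta=C\log^2d. \tag{A.7}$$
Since $C_c^\infty$ is a core, (A.7) holds on the whole domain of $\mathcal L$.

If $\mathcal S^\circ\not\subseteq S$, the exploration has followed a path of at least $\ell/2$ distinct bad blocks. So Step 1 and Markov's inequality give $\mathbb P(\Omega^c)\le d^{-1}+d\cdot d^{-2}$. By Markov's inequality again, $\pi(\Omega^c)\le c_0/4$ with probability at least $1-C/d$ over the noise. Fix such a realization.

*Step 4: removing the exceptional event.* Take $f$ from (F4), and put $f_t=e^{t\mathcal L}f$ and $\mathcal I(t)=\mathbb E_\pi\|\nabla f_t\|^2$. We have $\|\nabla f_t\|\le1$ and $\mathcal I'(t)=-2\|\mathcal Lf_t\|_\pi^2$. Thus (A.7) implies
$$2\mathcal I(t)\le-\Theta\,\mathcal I'(t)+c_0/2.$$
Integrate over $0\le t\le C_{\rm P}$ to obtain
$$(1-e^{-2})c_0C_{\rm P}\le{\rm Var}_\pi f-{\rm Var}_\pi f_{C_{\rm P}}=2\int_0^{C_{\rm P}}\mathcal I(t)\,{\rm d}t\le\Theta+\frac{c_0}2C_{\rm P}.$$
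Since $C_{\rm P}<\infty$ by (F3), we conclude that $C_{\rm P}\le C\Theta$. Proposition 2.1 completes the proof. ∎

### A.4. Proof of Theorem 5.1

Let $(Zf)_a=f_{a-1}$. Up to a translation, $A$ applies
$$\mathsf b(Z)=\Big(\frac{1+Z+Z^2+Z^3}4\Big)^k=4^{-k}(1+Z)^k(1+Z^2)^k$$
in each coordinate. Also $A^{\rm T}=A$. Let $N$ be a large multiple of $4$. We first work on $\mathbb Z^2$.

*Step 1: two images with almost the same blur.* Fix a nonzero $\chi\in C_c^\infty(0,1)$ with $\chi\ge0$, and put
$$f^\pm(a)=N^{2k}\chi(a/N^2)\Big[\sin\frac{\pi(a+1)}N\pm\frac1N\Big],\qquad x^\pm_{(a,0)}=\cos\Big(\frac{\pi a}2\Big)f^\pm(a).$$
Both images vanish on the other rows, so they are supported on $2\mathbb Z^2$.

The operator $1+Z^2$ maps $\cos(\pi a/2)f(a)$ to $\cos(\pi a/2)(f(a)-f(a-2))$. The $k$th derivative of $f^\pm$ is $O(N^k)$, and that of $f^+-f^-$ is $O(1/N)$. All supports have $O(N^2)$ pixels. Hence
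$$\|Ax^-\|^2\le CN^{2k+2},\qquad\|A(x^+-x^-)\|\le C,\qquad\|x^+-x^-\|^2\ge cN^{4k}. \tag{A.8}$$

*Step 2: a common subgradient.* Let $s_a$ be the sign of $\cos(\pi a/2)\sin(\pi(a+1)/N)$, so that $s_a=0$ for odd $a$ and $s_{a+N}=-s_a$. For even $a$, the sine has modulus at least $2/N$. Therefore $s_ax^\pm_{(a,0)}=|x^\pm_{(a,0)}|$. Define
$$\sigma'=2^{-k}(1-Z^N)^k\big(s\,\mathbf 1_{[-kN,N^2]}\big).$$
This sequence is supported on even integers, is bounded by $1$, and equals $s$ on $[0,N^2]$. In the factorization
$$1-Z^N=\frac{1+Z+Z^2+Z^3}4\cdot4(1-Z)(1+Z^4+\dots+Z^{N-4}),$$
the coefficients of the second factor have $\ell^1$ norm $2N$. Thus $\sigma'=\mathsf b(Z)\zeta'$, where $\|\zeta'\|_\infty\le N^k$ and $\zeta'$ is supported on an interval of length $O(N^2)$.

For the other coordinate, let $\sigma''=2^{-k}(1-Z^4)^k\sum_{j=0}^k(-1)^j\mathbf 1_{\{-4j\}}$. It is supported on even integers, is bounded by $1$, and satisfies $\sigma''_0=1$. Moreover, $\sigma''=\mathsf b(Z)\zeta''$ for a fixed finitely supported $\zeta''$.

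Put $\sigma=\sigma'\otimes\sigma''$. Then $\sigma$ is supported on $2\mathbb Z^2$, satisfies $\sigma_\beta x^\pm_\beta=|x^\pm_\beta|$, and is the image under $A$ of a translate of $\zeta'\otimes\zeta''$.

For a pixel $\beta$, the vector $D_\alpha\mathbf 1_{\{\beta\}}$ is nonzero exactly when $\alpha\in\{\beta,\beta-e_1,\beta-e_2\}$. Let $p^\beta_\alpha$ be its normalization at these three pixels, and zero elsewhere. These triples are disjoint for distinct $\beta\in2\mathbb Z^2$. Hence $p=\sum_\beta\sigma_\beta p^\beta$ satisfies
$$\|p_\alpha\|\le1,\qquad p_\alpha\cdot D_\alpha x^\pm=\|D_\alpha x^\pm\|\qquad\text{for all }\alpha. \tag{A.9}$$
The vector $D^{\rm T}p=\sum_\alpha D_\alpha^{\rm T}p_\alpha$ is the convolution of $\sigma$ with a fixed finitely supported kernel. Convolutions commute, so
$$D^{\rm T}p=A^{\rm T}\zeta\qquad\text{for some $\zeta$ with }\|\zeta\|^2\le CN^{2k+2}. \tag{A.10}$$
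The supports of $x^\pm$, $Dx^\pm$, $Ax^\pm$, $p$ and $\zeta$ lie in a rectangle $Q$ with $cN^2\le|Q|\le CN^2$.

Put $y_0=Ax^-+(\delta/\lambda)\zeta$. By (A.8) and (A.10), we can choose $N$ of order $(\log d)^{1/(2k+2)}$ so that $\lambda\|y_0\|^2\le\frac12\log d$. For large $d$, the construction fits into $\mathbb T$ at any position.

*Step 3: the posterior for the data $y+y_0$.* Set $u=x-x^\dagger-x^-$. Expanding the square and using (A.10), we see that the potential equals (4.2) up to an additive constant, with
$$W_\alpha(z)=\delta\big[\psi(z')-p_\alpha\cdot z'\big],\qquad z'=z+D_\alpha(x^\dagger+x^-).$$
By (A.9), these functions are nonnegative, convex and $2\delta$-Lipschitz. They satisfy (4.1), and also $W_\alpha(D_\alpha(x^+-x^-))\le C_0$.

Apply Lemma 4.2 to a nearest-neighbor path through $Q$, with $t=|Q|$. It gives $H(Q^{+4r})\le C|Q|$ with joint probability $1-o(1)$. Put $S=Q^{+r}$. By (2.3) and Markov's inequality, the event
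$$\sum_{\beta\in Q^{+3r}\setminus S}|u_\beta|\le C|Q|,\qquad\sum_{\alpha\in Q^{+2r}}\eta_\alpha^2\le|Q|^2 \tag{A.11}$$
also has joint probability $1-o(1)$. It depends only on $\eta$ and $u_{S^c}$.

Given $\eta$ and $u_{S^c}$, a potential for $u_S$ is the sum of the terms of (4.2) with $\alpha\in Q^{+2r}$. This potential is convex and nonnegative. On (A.11), by (A.8) and the bounds on $W_\alpha$, it is at most $C|Q|^2$ both at $u_S=0$ and at $u_S=x^+-x^-$. By Lemma A.3, the conditional variance in the direction of $x^+-x^-$ is at least
$$\frac{c\,\|x^+-x^-\|^2}{|S|^2|Q|^4}\ge cN^{4k-12}.$$
With probability $1-o(1)$ over $\eta$, the event (A.11) has posterior probability at least $1/2$. The law of total variance then gives $\|\Sigma\|\ge cN^{4k-12}$ for the data $y+y_0$.

*Step 4: return to the data $y$.* The estimates of Step 3 are uniform over the position of $Q$. Apply Lemma A.2 to $\lceil d^{3/4}\rceil$ disjoint translates of $y_0$. It shows that, for the data $y$ itself and with probability tending to one,
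$$\|\Sigma\|\ge cN^{4k-12}\ge c(\log d)^{2-8/(k+1)}.$$
Proposition 2.1 gives the bound on $T_{\rm rel}$. ∎

### A.5. Proof of Lemma 4.2

Put $\gamma=1/(8r)$. We use a large integer $N$, which is fixed at the end, and set
$$R=3rN,\quad M=N^6,\quad\ell=\lceil N^{3-\gamma/4}\rceil,\quad j_0=\lceil7\log_2N\rceil,\quad s=(2j_0+1)\ell .$$
Until then, constants do not depend on $N$. As $N\to\infty$, we have $s^2/M\to0$ and $R/\ell\to0$. We assume $n>4rN$.

By (2.3) and (4.1),
$$|u_\alpha|\le C\sum_{|\beta-\alpha|\le r}(1+h_\beta)\qquad\text{for }\alpha\notin Q^{+r}. \tag{A.12}$$

*Step 1: a sample is an almost minimizer.* For a deterministic set $S$, let
$$\Delta_S=J(u)-\min\{J(u'):u'=u\text{ outside }S\}.$$
A convex function $F$ on $\mathbb R^S$ with $F(0)=\min F=0$ satisfies $F(z/2)\le F(z)/2$, and hence $\int e^{-F/2}\le2^{|S|}\int e^{-F}$. It follows that $\mathbb E[e^{\Delta_S/2}\mid\eta]\le2^{|S|}$. So $X_S=\Delta_S+\frac\lambda2\|\eta_S\|^2$ satisfies $\mathbb Ee^{X_S/2}\le2^{3|S|/2}$.

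Since $\sum_{\beta\in\mathbb Z^2}(3+|\beta|)^{-4}<1/2$, the sum of $e^{-4\operatorname{cost}\Gamma}$ over all chains starting at $\alpha_0$ is less than $1$. By a union bound, with probability at least $1-e^{-t}$, all these chains satisfy
$$X_{\Gamma^{+s}}\le3|\Gamma^{+s}|+8\operatorname{cost}\Gamma+2t\le35s^2\operatorname{cost}\Gamma+2t. \tag{A.13}$$
Here we used $|\Gamma^{+s}|\le9s^2\operatorname{cost}\Gamma$. The rest of the proof is deterministic on this event.

*Step 2: a large value needs much larger energy nearby.* Up to a monomial, $\hat w$ is a polynomial of degree at most $2r$ in $e^{i\omega_1}$. Its leading coefficient is a nonzero polynomial of degree at most $2r$ in $e^{i\omega_2}$. Factor both into linear factors. Since $\int_0^{2\pi}|e^{i\theta}-z|^{-1/2}{\rm d}\theta$ is bounded uniformly in $z\in\mathbb C$, Hölder's inequality shows that $|\hat w|^{-2\gamma}$ is integrable over a period.

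As $(1-|\hat w|^2)^N\le(N|\hat w|^2)^{-\gamma}$, every entry of $(I-A^{\rm T}A)^N$ is $O(N^{-\gamma})$. Now
$$u=(I-A^{\rm T}A)^Nu+G_NAu,\qquad G_N=\sum_{j<N}(I-A^{\rm T}A)^jA^{\rm T}.$$
Both matrices have range at most $2rN$, and $\|G_N\|\le N$. Use (A.12) in the first term and $N|b|\le N^{-\gamma}b^2+N^3$ in the second. This gives
$$|u_\alpha|\le CN^{-\gamma}H(\{\alpha\}^{+R})+CN^5\qquad\text{for }\alpha\notin Q^{+R}. \tag{A.14}$$

*Step 3: an extremal chain.* Among the chains that start at $\alpha_0$ and visit all of $Q$, let $\Gamma$ maximize
$$H(\Gamma^{+R})-M\operatorname{cost}\Gamma .$$
A maximizer exists because $H(\mathbb T)<\infty$ and only finitely many chains have cost below a given bound.

Any $\alpha\in\Gamma^{+s}$ can be added to $\Gamma$ by a detour of cost at most $2\log(3+s)$. By maximality, $H(\{\alpha\}^{+R}\setminus\Gamma^{+R})\le CM\log N$. Together with (A.14), this yields
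$$h_\alpha\le CM\log N\ \text{ on }\Gamma^{+s}\setminus\Gamma^{+R},\qquad|u_\alpha|\le U:=CN^{6-\gamma}\log N\ \text{ on }\Gamma^{+s}\setminus\Gamma^{+2R}. \tag{A.15}$$
Note that $\vartheta:=\sqrt U/\ell\to0$ as $N\to\infty$.

*Step 4: a Caccioppoli inequality.* Let $a$ be an integer with $\ell\le a\le s-2\ell$. Choose a $1/\ell$-Lipschitz function $\phi:\mathbb T\to[0,1]$ that equals $0$ on $\Gamma^{+(a+r)}$ and $1$ outside $\Gamma^{+(a+r+\ell)}$. We compare the terms of $J(u)$ and $J(\phi u)$.

For $\alpha\in\Gamma^{+a}$, both $(A\phi u)_\alpha$ and $D_\alpha(\phi u)$ vanish. The term with index $\alpha$ therefore decreases by at least $ch_\alpha-C(1+\eta_\alpha^2)$. Terms with index outside $\Gamma^{+(a+2r+\ell)}$ do not change.

For each remaining $\alpha$, put $u^*_\alpha=\max_{|\beta-\alpha|\le r}|u_\beta|$. By (A.15), $u_\alpha^*\le U$, so $u^*_\alpha/\ell\le\vartheta\sqrt{u^*_\alpha}$. Also,
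$$(A\phi u)_\alpha=\phi_\alpha(Au)_\alpha+O(u^*_\alpha/\ell),\qquad D_\alpha(\phi u)=\phi_\alpha D_\alpha u+O(u^*_\alpha/\ell).$$
By convexity, $(\phi_\alpha b-\eta_\alpha)^2\le(b-\eta_\alpha)^2+\eta_\alpha^2$ for every real $b$. Using this and (4.1), we find that the term with index $\alpha$ increases by at most
$$C(1+\eta_\alpha^2)+C\vartheta\big((Au)_\alpha^2+u^*_\alpha\big).$$

Sum these estimates and bound $u_\alpha^*$ by (A.12). We obtain
$$\Delta_{\Gamma^{+s}}\ge J(u)-J(\phi u)\ge cH(\Gamma^{+a})-C\vartheta H(\Gamma^{+(a+2\ell)})-C\sum_{\alpha\in\Gamma^{+s}}(1+\eta_\alpha^2).$$
For large $N$, this and (A.13) imply
$$H(\Gamma^{+a})\le\tfrac12H(\Gamma^{+(a+2\ell)})+C(s^2\operatorname{cost}\Gamma+t).$$

*Step 5: iteration.* Apply the last inequality $j_0$ times, starting from $a=\ell\ge R$. Since $2^{-j_0}\le N^{-7}$,
$$H(\Gamma^{+R})\le N^{-7}H(\Gamma^{+s})+C(s^2\operatorname{cost}\Gamma+t).$$
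By (A.15), $H(\Gamma^{+s})\le H(\Gamma^{+R})+CN^6(\log N)s^2\operatorname{cost}\Gamma$. Hence $H(\Gamma^{+R})\le C(s^2\operatorname{cost}\Gamma+t)$.

Now fix $N$ so large that $Cs^2\le M$ and $R\ge4r$. Then the maximum in Step 3 is at most $Ct$. So every admissible chain satisfies $H(\Gamma^{+4r})\le M\operatorname{cost}\Gamma+Ct$. ∎

### A.6. Some technical lemmas

**Lemma A.1.** *There are $\kappa>0$ and $\rho<1$, independent of $n$, $y$ and the frozen pixels, with the following properties. The conditional law of each block is $\kappa$-strongly log-concave, and its MALA kernel has norm at most $\rho$ on mean-zero functions in $L^2$.*

*Proof.* After a translation, the conditional potential is
$$U(z)=\tfrac12z^{\rm T}Mz+g(z),\qquad M=\lambda(A^{\rm T}A)_{ii},$$
where $g$ is convex and $\|\nabla g\|\le4\delta m$. Convolution with $w$ is injective on finitely supported images, and $M$ does not depend on $n\ge2m$. Thus $\kappa I\preceq M\preceq\lambda I$ for some $\kappa>0$, and $\|I-\tau M\|\le1-\tau\kappa$.

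For the proposal $z'=z-\tau\nabla U(z)+\sqrt{2\tau}\xi$, the logarithm of the Metropolis–Hastings ratio is
$$U(z)-U(z')+\tfrac12(z'-z)\cdot\big(\nabla U(z)+\nabla U(z')\big)+\tfrac\tau4\big(\|\nabla U(z)\|^2-\|\nabla U(z')\|^2\big).$$
The quadratic part of $U$ cancels in the first three terms, whose sum is therefore $O(\|z'-z\|)$. Moreover, $\nabla U(z')=(I-\tau M)Mz+O(1+\|\xi\|)$. Hence the logarithm is at least $c\|z\|^2-C(1+\|\xi\|^2)$, and the rejection probability is at most $C/(1+\|z\|^2)$. The next state $z_1$ thus satisfies
$$\mathbb E\|z_1\|^2\le(1-\tau\kappa)\|z\|^2+C.$$

For $z$ in any fixed ball and $\|z'\|\le1$, the proposal density and the acceptance probability are uniformly bounded below. Harris' theorem [14] then gives a rate $\rho<1$, depending only on these drift and minorization constants, such that the kernel $K$ satisfies $|K^tf(z)|\le C\rho^t(1+\|z\|^2)\|f\|_\infty$ for bounded mean-zero $f$.

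Since $K$ is self-adjoint, the spectral measure of each such $f$ is supported in $[-\rho,\rho]$, as in [21]. These functions are dense among mean-zero functions. ∎

**Lemma A.2.** *Let $y$ be Gaussian with covariance $\lambda^{-1}I$ and any mean. Let $y_1,\dots,y_\nu$ be deterministic orthogonal vectors, with $\nu\ge d^{3/4}$ and $\lambda\|y_j\|^2\le\frac12\log d$. Then, for every Borel set $G$,*
$$\Big|\mathbb P(y\in G)-\frac1\nu\sum_j\mathbb P(y+y_j\in G)\Big|\le d^{-1/8}.$$

*Proof.* The likelihood ratios $\exp(\lambda y_j\cdot(y-\mathbb Ey)-\lambda\|y_j\|^2/2)$ are independent, with mean $1$ and variance at most $d^{1/2}$. So their average differs from $1$ by at most $(d^{1/2}/\nu)^{1/2}\le d^{-1/8}$ in $L^1$. ∎

**Lemma A.3.** *Let $X\in\mathbb R^\nu$ have density proportional to $e^{-F}$, where $F$ is finite and convex. Suppose that $F(z^\pm)\le\min F+\Delta$ for two distinct points $z^\pm$ and some $\Delta\ge1$. Then, for the unit vector $\theta$ parallel to $z^+-z^-$,*
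$${\rm Var}(\theta\cdot X)\ge\frac{\|z^+-z^-\|^2}{12e\,\nu^2\Delta^2}.$$

*Proof.* Assume that $F(0)=\min F=0$. Let $T$ be $F(X)$ plus an independent standard exponential variable. Then $\mathbb P(T\ge1)\ge1/e$, and given $T$, the point $X$ is uniform on the convex body $\{F\le T\}$.

If $T\ge1$, this body contains $z^\pm/\Delta$, so its width in the direction $\theta$ is at least $b=\|z^+-z^-\|/\Delta$. Take any section orthogonal to $\theta$, and join it to two points of the body that are extreme in the directions $\pm\theta$. The resulting cones show that the volume of the body is at least $b/\nu$ times the area of the section.

So the conditional density of $\theta\cdot X$ is at most $\nu/b$, and its conditional variance is at least $b^2/(12\nu^2)$. The law of total variance finishes the proof. ∎
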